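\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbb A}
\newcommand{\bM}{\mathbb M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\pol}{\mathrm{POL}^H}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\title{Generic eigenstructures of Hermitian pencils and matrix polynomials in noncommuting variables}
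\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider complex Hermitian $n\times n$ matrix polynomials in $g$ noncommuting variables, with degree at most $k$ and noncommutative rank at most $r$, where $1\le r<n$. Assuming that $g\ge2$ or $k=1$, we decompose this set into the closures of finitely many disjoint, relatively open bundles. We give the minimal indices, the type of eigenvalues, the leading signature, and the codimension of each bundle. The case $g=k=1$ is the decomposition of De Ter\'an, Dmytryshyn, and Dopico for Hermitian pencils. For $g\ge2$, a generic polynomial has at most one eigenvalue hypersurface, it may have no polynomial null vectors, and, for fixed $r$, the number of generic bundles is of order $k^r$. We also find the irreducible components of the set as a real algebraic set. For pencils with $r\le n-2$, we show that the eigenstructures obtained remain generic when the variables commute, although other ones may then appear.
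\end{abstract}

\section{Introduction}

The eigenvalues with their partial multiplicities, the minimal indices, and the sign characteristic of a Hermitian pencil $A+\lambda B$ make up its \emph{complete eigenstructure}. If a pencil or a matrix polynomial is only known to lie in some set, one would like to know which eigenstructures to expect. We call a list of eigenstructures \emph{generic} if each of them occupies an open part of the set and together they occupy a dense part. For sets defined by a bound on the rank, such lists are available for the following classes, all of them in one variable:
\begin{itemize}
\item Unstructured pencils \cite{DeDo08} and matrix polynomials \cite{DmDo17}.
\item Complex skew-symmetric matrix polynomials \cite{DmDo18,DDDskew}.
\item Complex symmetric pencils \cite{DDDsym} and matrix polynomials of odd grade \cite{DDDodd}.
\item Hermitian pencils \cite{DDD} (see \cite{DeDo25} for the related problem of $*$-congruence of matrices).
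\end{itemize}
Our starting point is the last of these results. De Ter\'an, Dmytryshyn, and Dopico proved in \cite[Th.~5.1]{DDD} that Hermitian $n\times n$ pencils of rank at most $r<n$ have $(\lfloor r/2\rfloor+1)\lfloor (r+3)/2\rfloor$ generic eigenstructures. They are labelled by two integers $c$ and $d$. The right minimal indices add up to $d$ and differ by at most one, and there are $r-2d$ simple real eigenvalues, $c$ of them with positive sign.

Hermitian pencils $A_0+A_1x_1+\dots+A_gx_g$ and matrix polynomials in several variables, evaluated at tuples of matrices, appear in free probability and in the study of linear matrix inequalities. The role of the normal rank is played there by the \emph{noncommutative rank} \cite{Cohn,GGOW,MSY}, which equals the normal rank when $g=1$. For $g\ge2$ there is no Kronecker canonical form, so the blockwise perturbations used in \cite{DDD} are not available.

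The results that we know in several variables concern complex pencils. Fortin and Reutenauer \cite{FoRe} characterized their noncommutative rank by zero blocks. B\"urgin and Draisma \cite{BuDr} found the components of the null cone for tuples of matrices and of symmetric or skew-symmetric forms, which corresponds to $r=n-1$. For the ordinary rank in commuting variables, see \cite{ChIl,EiHa}.

In this paper we extend the decomposition in \cite[Th.~5.1]{DDD} to any number $g\ge2$ of noncommuting variables and any degree $k$. The main result is Theorem~\ref{main}, whose statement and proof also cover $g=k=1$. The integer $d$ is replaced by a list $a=(a_1,\dots,a_r)$, formed by the minimal indices of the row space, and we determine exactly which lists are generic. Several features change when $g\ge2$:
\begin{itemize}
\item The simple real eigenvalues are replaced by at most one irreducible hypersurface, of degree $rk-2\sum a_l$.
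\item A generic polynomial has nonzero polynomial null vectors if and only if $n>\sum g^{a_l}$. Their minimal degrees are then given by a base $g$ version of the Euclidean division in \cite{DDD}.
\item The generic lists need not be balanced, and for fixed $r$ their number is of order $k^r$. In the one-variable results cited above, the number of generic eigenstructures grows at most linearly with $k$.
\item Each generic list gives a different irreducible component. For $g=k=1$, by contrast, the whole set is irreducible (Theorem~\ref{components}). This reconciles \cite[Th.~5.1]{DDD} with the irreducibility result of Waterhouse \cite{Wate} discussed in \cite[\S5]{DDD}.
\end{itemize}
The case $g=1$, $k\ge2$ is not treated here.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:tech} collects the auxiliary results. Polynomials without a rank constraint are considered in Section~\ref{sec:gen}, and those with bounded rank in Section~\ref{sec:main}. Codimensions are obtained in Section~\ref{sec:codim}. Section~\ref{sec:comm} deals with pencils in commuting variables, and Section~\ref{sec:conc} contains the conclusions.

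\section{Basic definitions and notation}\label{sec:def}

Fix integers $g,k\ge1$ and $1\le r\le n$. Let $R=\CC\langle x_1,\dots,x_g\rangle$ be the algebra of polynomials in noncommuting variables. We set
\[
[j]=1+g+\dots+g^{j-1}\quad(j\ge1),\qquad [j]=0\quad(j\le0),
\]
so that the polynomials of degree at most $j$ form a space of dimension $[j+1]$. Unit vectors are denoted by $\varepsilon_l$.

A matrix over $R$ is a finite sum $F=\sum_wF_ww$ over words $w$. Its adjoint $F^*$ is obtained by taking the conjugate transpose of each $F_w$ and reversing each $w$. We denote by $\pol$ the real vector space of $n\times n$ matrices $H=H^*$ of degree at most $k$. Its dimension is $n^2[k+1]$. Closures and open sets refer to the Euclidean topology unless we say otherwise. The \emph{signature} of a constant Hermitian matrix lists its numbers of positive, negative, and zero eigenvalues.

For a tuple $X=(X_1,\dots,X_g)$ of $q\times q$ complex matrices, let $F(X)=\sum_wF_w\otimes w(X)$. We use the following theorem of Amitsur and Cohn; see \cite{Amit}, \cite[Ch.~7]{Cohn}, and \cite{KVV}.

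\begin{theorem}[Noncommutative rank]\label{rank}
There is a skew field $\UU\supset R$ such that, for every matrix $F$ over $R$, the following numbers are equal:
\begin{itemize}
\item[\rm(i)] the least $\rho$ such that $F=BC$, with $B,C$ over $R$ and $C$ having $\rho$ rows;
\item[\rm(ii)] the rank of $F$ over $\UU$;
\item[\rm(iii)] the maximum of $\rank F(X)/q$ over all $q$ and all tuples $X$ of $q\times q$ matrices.
\end{itemize}
\end{theorem}

We call this number the \emph{rank} of $F$. By (i), $\rank F^*=\rank F$. By (iii), the set
\[
\pol(r)=\{H\in\pol:\ \rank H\le r\}
\]
is a real algebraic set. We will often use that an $r\times r$ matrix over a skew field with a $u\times v$ zero block is singular if $u+v>r$.

The \emph{leading form} of a nonzero row over $R$ is its homogeneous part of highest degree. A family of nonzero rows $A_l$ is \emph{reduced} if their leading forms are left linearly independent over $R$. In that case
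\begin{equation}\label{pdp}
\deg\sum_l f_lA_l=\max_l\,(\deg f_l+\deg A_l)\qquad(f_l\in R).
\end{equation}
The same notions apply to columns, with coefficients on the right.

Let $F$ have $n$ columns and rank $r$, and let $N(F)$ be the set of rows in $R^{1\times n}$ that belong to the left $\UU$-span of the rows of $F$. The \emph{row indices} of $F$ are the degrees of a reduced basis of $N(F)$. Its \emph{null indices} are the degrees of a reduced basis of $\{v\in R^n:Fv=0\}$. Lemma~\ref{bases} will show that both lists are well defined, with exactly $r$ and at most $n-r$ elements, respectively. For $g=1$ they are the minimal indices of the row space and the right minimal indices.

We write $F(\xi)$ for the image of $F$ under the substitution of commuting variables $\xi=(\xi_1,\dots,\xi_g)$, which are also fixed by $*$. Let $\chi_F\in\CC[\xi]$ be the greatest common divisor of the $r\times r$ minors of $F(\xi)$, defined up to a constant. Its irreducible factors define the \emph{eigenvalue hypersurfaces} of $F$, which for $g=1$ are the finite eigenvalues.

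For $H\in\pol$, let $\wh H$ be the homogeneous part of degree $k$. Set $\omega=(1,0,\dots,0)$, so that $\wh H(\omega)$ is the coefficient of $x_1^k$. By the \emph{eigenstructure} of a polynomial $H$ of rank $r$ we mean its row and null indices, the polynomials $\chi_H$ and $\chi_{\wh H}$, and its \emph{leading signature}, namely the signature of $\wh H(\omega)$. These data are invariant under constant $*$-congruence, though in general they do not determine the congruence class. For the generic pencils of \cite{DDD}, the leading signature counts the signs in the sign characteristic (Remark~\ref{dictionary}).

\begin{definition}\label{essential}
A list of integers $a=(a_1,\dots,a_r)$ with $0\le a_1\le\dots\le a_r$ is \emph{admissible} if $a_l+a_{r+1-l}\le k$ for all $l$. A \emph{break} of $a$ is an integer $i$ such that
\[
1\le i\le r/2\qquad\text{and}\qquad a_{i+1}+a_{r+1-i}>k.
\]
An admissible list is \emph{essential} if, for every break $i$, we have $a_l+a_{r+1-l}=k$ for $l=1,\dots,i$.
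\end{definition}

To an admissible list we attach the integers
\[
|a|=\sum_la_l,\quad m=rk-2|a|,\quad d=\#\{l:2a_l>k\},\quad D=\sum_l[a_l],\quad e=n-\sum_lg^{a_l}.
\]
Note that $m\ge0$, $d\le r/2$, and $n-r=e+(g-1)D$. If $e>0$, there are unique integers $\alpha\ge0$ and $s$ with
\begin{equation}\label{division}
D=e[\alpha]+s,\qquad 0\le s<eg^\alpha .
\end{equation}
We then let $\cE(a)$ be the list formed by $eg^\alpha-s$ copies of $\alpha$ and $gs$ copies of $\alpha+1$. It has $n-r$ elements. If $e\le0$, we let $\cE(a)$ be the empty list.

Finally, we need the following vector spaces, in which a negative bound on a degree means that the entry is zero:
\begin{itemize}
\item $\bA_a$, the $r\times n$ matrices over $R$ whose $l$th row has degree at most $a_l$;
\item $\bM_a^\CC$,the $r\times r$ matrices over $R$ with $\deg M_{lj}\le k-a_l-a_j$;
\item $\bM_a$, the Hermitian elements of $\bM_a^\CC$.
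\end{itemize}
For a matrix in one of these spaces, a hat indicates that we keep in each entry only the terms of the largest degree allowed. We set
\[
\cZ_a=\{A^*MA:\ A\in\bA_a,\ M\in\bM_a\},\qquad
\cZ_a^\CC=\{\wt A^*MA:\ \wt A,A\in\bA_a,\ M\in\bM_a^\CC\}.
\]
If $H=A^*MA\in\cZ_a$, then $H\in\pol(r)$ and $\wh H=\wh A^*\wh M\wh A$. The polynomial $\det M(\xi)$ has degree at most $m$, and its coefficient of $\xi_1^m$ is $\det\wh M(\omega)$. Likewise, the row $p_A$ of maximal minors of $A(\xi)$ has degree at most $|a|$, and its part of degree $|a|$ is $p_{\wh A}$.

\section{Some technical results}\label{sec:tech}

The first lemma belongs to Cohn's theory of the weak algorithm \cite[Chs.~2 and 5]{Cohn}. We include a proof for completeness.

\begin{lemma}\label{bases}
The following statements hold, as well as their analogues with rows and columns interchanged.
\begin{itemize}
\item[\rm(a)] If some nonzero homogeneous rows are left dependent over $R$, then one of them is a left combination of the others, with homogeneous coefficients.
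\item[\rm(b)] Every left submodule $N$ of $R^{1\times n}$ has a reduced basis. Its degrees $a_l$ are determined by
\begin{equation}\label{hilb}
\dim\{v\in N:\deg v\le j\}=\sum_l\,[j+1-a_l]\qquad(j\ge0).
\end{equation}
\item[\rm(c)] If $N$ is the intersection of $R^{1\times n}$ with a left $\UU$-subspace, then the size of this basis is the dimension $\rho$ of the $\UU$-span of $N$.
\item[\rm(d)] If a matrix with $n$ columns and degree at most $k$ has a nonzero null vector in $R^n$, then it has one of degree at most $nk(k+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a). Take a nontrivial homogeneous relation $\sum f_lv_l=0$ of least degree. If no $f_l$ is a nonzero constant, write $f_l=\sum_ix_if_{il}$. Comparing first letters gives $\sum_lf_{il}v_l=0$ for every $i$, against minimality. So some $f_l$ is a nonzero constant.

Part (b). The leading forms of the elements of $N$ span a graded submodule. Choose, degree by degree, homogeneous generators of it, none of them a combination of the others. They are independent by (a). Elements of $N$ with these leading forms are reduced, and they generate $N$ by induction on the degree. Identity \eqref{hilb} follows from \eqref{pdp}.

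Part (c). The basis has at least $\rho$ elements. If it has more, choose a finite part $S$ of it with more than $\rho$ elements and with the same $\UU$-span. By Theorem~\ref{rank}, the matrix with rows $S$ equals $TC$, where $C$ has $\rho$ rows. These rows have that same $\UU$-span, so they lie in $N$. Their coordinates along $S$ form a matrix $C'$ with $TC'=I$, and this is impossible over $\UU$.

Part (d). As long as no column is zero, the leading forms of the columns are dependent. By (a), an elementary column operation of degree at most $k$ lowers the degree of one column. A zero column appears after at most $n(k+1)$ operations, and the corresponding column of their product is the required vector.
\end{proof}

One direction of Forney's criterion for minimal bases \cite{Forn} remains valid in several variables.

\begin{lemma}\label{forney}
Let $A\in\bA_a$ satisfy $\rank\wh A(\omega)=r$ and $\chi_A=1$. Then the rows of $A$ form a reduced basis of $N(A)$, with degrees $a$.
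\end{lemma}

\begin{proof}
By Theorem~\ref{rank}, both $A$ and $\wh A$ have rank $r$. So the rows of $A$ are reduced, with degrees $a$. Let the rows of $C$ be a reduced basis of $N(A)$, with degrees $b_1\le\dots\le b_r$. By \eqref{pdp}, $A=TC$ with $\deg T_{lj}\le a_l-b_j$. Keeping the terms of largest allowed degree gives $\wh A=\wh T\wh C$, so $\wh T(\omega)$ is invertible. Hence $a_l\ge b_l$ for all $l$, since otherwise $T$ would have an $l\times(r+1-l)$ zero block. Moreover, $\det T(\xi)$ has degree $|a|-|b|$ and divides $\chi_A$. Thus $a=b$, and \eqref{hilb} shows that the rows of $A$ generate $N(A)$.
\end{proof}

The next result takes the place of the anti-triangular form used in \cite{DDD}. It is a noncommutative Hermitian version of the minimal rank factorizations of \cite{DDV}.

\begin{theorem}[Factorization with degree bounds]\label{factor}
Let $H\in\pol$ have rank $r$ and row indices $a$, and let the rows of $A\in\bA_a$ be a reduced basis of $N(H)$. Then $a$ is admissible, and $H=A^*MA$ for a unique $M\in\bM_a$.
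\end{theorem}

\begin{proof}
By \eqref{pdp}, $H=BA$, where the $l$th column of $B$ has degree at most $k-a_l$. The matrix $[\,H\ \ B\,]=B\,[\,A\ \ I\,]$ has rank $r$, and so does its adjoint. Therefore the rows of $B^*$ lie in $N(H)$. By \eqref{pdp} again, $B^*=MA$ with $M\in\bM_a^\CC$, so $H=H^*=A^*MA$. Over $\UU$, the matrix $A$ has a right inverse and $A^*$ has a left inverse. So $M$ is unique, and hence Hermitian. If $a_l+a_{r+1-l}>k$, then $M$ has an $(r+1-l)\times l$ zero block, against $\rank H=r$.
\end{proof}

Some of the sets $\cZ_a$ are redundant. The reason is the same one that excludes non-real eigenvalues in \cite{DDD}.

\begin{proposition}\label{absorb}
Let $a$ be admissible, $A\in\bA_a$, and $M\in\bM_a$.
\begin{itemize}
\item[\rm(a)] Suppose that $1\le i\le r/2$ and that $M_{lj}=0$ whenever $l>i$ and $j>r-i$. Then $A^*MA\in\cZ_b$, for the admissible list $b=(a_1,\dots,a_{r-i},k-a_i,\dots,k-a_1)$.
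\item[\rm(b)] $\pol(r)$ is the union of the sets $\cZ_b$ with $b$ essential.
\item[\rm(c)] Let $g=k=1$. If $\det M$ is not zero and has a non-real root, then $A^*MA\in\cZ_b$ for the admissible list $b$ with $|b|=|a|+1$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a). The list $b$ is nondecreasing because $k-a_i\ge a_{r+1-i}$, and it is clearly admissible. For $l\le i$, the row $A'_l=\sum_{j>r-i}M_{lj}A_j$ has degree at most $k-a_l$. The claim follows from
\[
A^*MA=\sum_{l,j\le r-i}A_l^*M_{lj}A_j+\sum_{l\le i}\bigl(A_l^*A'_l+(A'_l)^*A_l\bigr).
\]

Part (b). Placing a zero in front of an admissible list keeps it admissible. So Theorem~\ref{factor}, applied with the exact rank, puts each element of $\pol(r)$ in some $\cZ_a$ with $a$ admissible. If $a$ is not essential, apply (a) to a break at which the condition in Definition~\ref{essential} fails. We get $\cZ_a\subseteq\cZ_b$ with $|b|>|a|$. This can be repeated only finitely many times.

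Part (c). Here $a$ consists of $r-d$ zeros and $d$ ones. The last $d$ columns of $M$ are constant and independent, and they vanish in the last $d$ rows. After a constant change of the first $r-d$ rows of $A$, we may assume that these columns are $\varepsilon_1,\dots,\varepsilon_d$. Then $\det M=\pm\det(P_0+x_1P_1)$, where $P_0+x_1P_1$ is the central block of $M$, of size $m\ge2$.

Let $(P_0+\mu P_1)z=0$ with $z\ne0$ and $\mu\notin\RR$. Then $z^*P_1z=0$ and $(P_0+x_1P_1)z=(x_1-\mu)P_1z\neq0$. Pass to a basis of $\CC^m$ that ends with $z$ and whose last $m-1$ vectors are orthogonal to $P_1z$. Now $M$ satisfies the hypothesis of (a) with $i=d+1$.
\end{proof}

We next describe the general elements of $\bM_a$ and $\bA_a$. We use a standard fact from elimination theory.
\begin{itemize}
\item[(O)] Among the rows over $\CC[\xi]$ of degree at most $\beta$, those of degree exactly $\beta$ with coprime entries form a Zariski open set. Among the polynomials of degree at most $\beta$, so do the irreducible ones of degree exactly $\beta$.
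\end{itemize}
Indeed, after homogenization, the complements are cones over finite unions of images of products of projective spaces. Conditions on degrees similar to those in Definition~\ref{essential} arise for determinantal plane curves \cite{ChMi}.

\begin{lemma}\label{genM}
Let $a$ be essential.
\begin{itemize}
\item[\rm(a)] The signatures of the invertible matrices $\wh M(\omega)$, with $M\in\bM_a$, are exactly $(d+c,r-d-c,0)$ for $c=0,\dots,r-2d$.
\item[\rm(b)] For $M$ in a dense open subset of $\bM_a$, the matrix $\wh M(\omega)$ is invertible, and $\det M(\xi)$ is constant or irreducible over $\CC$ if $g\ge2$, and has only simple roots if $g=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a). The matrices $\wh M(\omega)$ are all the Hermitian matrices that vanish in the positions where $a_l+a_j>k$. Their trailing $d\times d$ block is zero, so the invertible ones have at least $d$ eigenvalues of each sign. To get each signature, put ones in the first $d$ and the last $d$ positions of the antidiagonal, and signs in the central $r-2d$ positions of the diagonal.

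Part (b). The conditions define a Zariski open subset of $\bM_a^\CC=\bM_a\oplus{\rm i}\bM_a$. So it suffices to find one example, not necessarily Hermitian. If $g=1$ or $m=0$, take an antidiagonal matrix of polynomials in $x_1$ with the largest degrees allowed and with all their roots distinct.

Let $g\ge2$ and $m>0$. Let $i$ be the largest break, or $i=0$ if there is none, and set $\rho=r-2i$. Put ones in the first $i$ and the last $i$ positions of the antidiagonal. All other nonzero entries will lie in the central $\rho\times\rho$ block. With its columns in reverse order, this block has degree bounds
\[
\delta_{lj}=k-a_{i+l}-a_{r+1-i-j}.
\]
Admissibility gives $\delta_{ll}\ge0$ and $\delta_{1\rho}\ge0$. The inequality that defines a break is unchanged when $i$ is replaced by $r-i$, so the choice of $i$ gives $\delta_{l+1,l}\ge0$. Since $a$ is essential,
\[
\sum_l\delta_{ll}=\delta_{1\rho}+\sum_{l<\rho}\delta_{l+1,l}=m .
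\]
Put $x_1^{\delta_{ll}}$ in position $(l,l)$. In the positions $(l+1,l)$ and $(1,\rho)$ add polynomials in $x_2$ with the largest degrees allowed and with all their roots distinct. Up to sign, the determinant is $\xi_1^m+h(\xi_2)$, where $h$ has $m$ simple roots. It is irreducible by Eisenstein's criterion.
\end{proof}

For a matrix $F$ with $n$ columns, let $\kappa_j(F)=\dim\{v\in R^n:Fv=0,\ \deg v\le j\}$. Since $[a_l+j+1]=[a_l]+g^{a_l}[j+1]$, counting unknowns and equations gives
\begin{equation}\label{kappa}
\kappa_j(A)\ge\max\{0,\ e[j+1]-D\}\qquad\text{for all }A\in\bA_a,\ j\ge0 .
\end{equation}
If $e>0$, the right-hand side is $0$ for $j<\alpha$, it is $eg^\alpha-s$ for $j=\alpha$, and it is $(1+g)(eg^\alpha-s)+gs$ for $j=\alpha+1$. A matrix of rank $r$ has at most $n-r$ null indices. So \eqref{hilb} gives the following test.
\begin{itemize}
\item[(N)] If $e>0$ and $\rank A=r$, then $A$ has null indices $\cE(a)$ if and only if equality holds in \eqref{kappa} for all $j\le\alpha+1$.
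\end{itemize}

\begin{lemma}\label{genA}
Let $a$ be admissible and $r<n$. For $A$ in a nonempty Zariski open subset of $\bA_a$:
\begin{itemize}
\item[\rm(a)] $\rank\wh A(\omega)=r$ and $\chi_A=1$, and also $\chi_{\wh A}=1$ if $g\ge2$;
\item[\rm(b)] the null indices of $A$ are $\cE(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a). By (O), one example suffices. Take the rows $x_1^{a_l}\varepsilon_l-y^{a_l}\varepsilon_{l+1}$, with $y=x_2$ if $g\ge2$ and $y=1$ if $g=1$. Two of the maximal minors are $\xi_1^{|a|}$ and $\pm y(\xi)^{|a|}$.

Part (b). Set $G=\sum g^{a_l}=n-e$. The $G$ columns $\varepsilon_lw$ with $\deg w=a_l$ are right independent over $R$, and the columns of $\wh A$ lie in their $\CC$-span. If $e\le0$, the columns of $\wh A$ are $\CC$-independent on a nonempty Zariski open set. They are then right independent over $R$, and hence so are the columns of $A$.

Let $e>0$. By (N) and the semicontinuity of $\kappa_j$, it suffices to find one $A$ with equality in \eqref{kappa} for all $j$. We use bases indexed by forests of words, as in \cite{Rein}. Choose $D\times D$ matrices $Y=(Y_1,\dots,Y_g)$ and rows $y_1,\dots,y_r,z_1,\dots,z_e\in\CC^{1\times D}$ such that
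\begin{itemize}
\item[(p1)] the $D$ rows $y_lw(Y)$ with $\deg w<a_l$ are independent, and
\item[(p2)] the first $D$ rows $z_iw(Y)$, in a fixed order with $\deg w$ nondecreasing, are independent.
\end{itemize}
Both conditions are Zariski open. Each of them can be met, because its set of indices is closed under deletion of the last letter of $w$: label the standard basis by these indices, and let $Y_j$ append the letter $x_j$ whenever the result is again an index. So they can be met simultaneously.

Define $\pi:R^r\to\CC^{1\times D}$ by $\pi(f)=\sum_ly_lf_l(Y)$. Its kernel is a right submodule. Let $P$ be the $\CC$-span of the columns $\varepsilon_lw$ with $\deg w<a_l$. By (p1), $\pi$ is bijective on $P$. Let $A'$ be the matrix with the $G$ columns
\[
\varepsilon_lw-(\pi|_P)^{-1}\pi(\varepsilon_lw),\qquad \deg w=a_l .
\]
They lie in $\ker\pi$ and are right independent. Every monomial column $\varepsilon_lw$ lies in $P+A'R^G$, by induction on $\deg w-a_l$. So the columns of $A'$ are a basis of $\ker\pi$.

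Let $A''$ have the columns $(\pi|_P)^{-1}z_i$, and set $A=[\,A'\ \ A''\,]\in\bA_a$. The projection $(v',v'')\mapsto v''$ maps the null vectors of $A$ bijectively onto the solutions of $\sum_iz_iv''_i(Y)=0$. It preserves degrees, because $\deg v'>\deg v''$ would make the leading form of $v'$ a null vector of $\wh{A'}$. By (p2), the solutions of degree at most $j$ form a space of dimension $\max\{0,e[j+1]-D\}$.
\end{proof}

The last lemma adapts to several variables an idea from the proof of \cite[Th.~5.1(ii)]{DDD}: when part of the singular structure is lost in a limit, the eigenvalues acquire a pair of factors.

\begin{lemma}\label{limit}
Let $p$ be a row over $\CC[\xi]$ with coprime entries, let $0\ne\chi\in\CC[\xi]$, and let $2\beta+\gamma=2\deg p+\deg\chi$. Suppose that $\delta_t\,\wt p_t^{\,*}p_t\to\chi\,p^*p$, where the rows $p_t,\wt p_t$ have degree at most $\beta$ and the polynomials $\delta_t$ have degree at most $\gamma$. Then, after rescaling the three factors by positive numbers and passing to a subsequence,
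\[
p_t\to fp,\quad \wt p_t\to\wt fp,\quad\delta_t\to\delta,\qquad\text{with}\quad
\chi=\delta\wt f^*f,\quad\deg f=\deg\wt f=\beta-\deg p .
\]
If $\wt p_t=p_t$ for all $t$, then $\wt f=f$.
\end{lemma}

\begin{proof}
Scale $p_t$ and $\wt p_t$ to norm one, and pass to limits $p'$ and $\wt p'$. The sequence $\delta_t$ is bounded, since otherwise a nonzero limit of $\delta_t/\|\delta_t\|$ would annihilate $(\wt p')^*p'$. So we may assume that $\delta_t\to\delta$, and then $\chi p^*p=\delta(\wt p')^*p'$. Thus $p'$ and $\wt p'$ are multiples of $p$ by rational functions $f$ and $\wt f$. These are polynomials, because $p$ has coprime entries. Hence $\chi=\delta\wt f^*f$, and
\[
\deg\chi=\deg\delta+\deg\wt f+\deg f\le\gamma+2(\beta-\deg p)=\deg\chi .
\]
So all three bounds on the degrees are attained.
\end{proof}

\section{The case of general Hermitian polynomials}\label{sec:gen}

Without a rank constraint, only the leading signature separates the generic eigenstructures when $g\ge2$. The division into real and non-real eigenvalues found in \cite[Th.~4.1]{DDD} disappears.

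\begin{theorem}[Generic eigenstructures without a rank constraint]\label{general}
Let $g\ge2$. For $c=0,\dots,n$, let $\mathcal G_c$ be the set of $H\in\pol$ with leading signature $(c,n-c,0)$ and with $\det H(\xi)$ irreducible over $\CC$. These sets are nonempty, open, and pairwise disjoint, and $\pol=\bigcup_c\overline{\mathcal G_c}$.
\end{theorem}

\begin{proof}
For $r=n$ and $a=(0,\dots,0)$ we have $\bM_a=\pol$. Apply Lemma~\ref{genM} and (O).
\end{proof}

\section{The case of Hermitian polynomials with bounded rank}\label{sec:main}

From now on we assume that $1\le r\le n-1$, and that $g\ge2$ or $k=1$. The following theorem is the main result of the paper.

\begin{theorem}[Generic eigenstructures with bounded rank]\label{main}
Let $1\le r\le n-1$, and suppose that $g\ge2$ or $k=1$. For each essential list $a$ and each $c=0,\dots,r-2d$, let the bundle $\cB_{a,c}$ be the set of $H\in\pol$ of rank $r$ with the following eigenstructure:
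\begin{itemize}
\item[\rm(E1)] the row indices are $a$ and the null indices are $\cE(a)$;
\item[\rm(E2)] the leading signature is $(d+c,\,r-d-c,\,n-r)$;
\item[\rm(E3)] $\chi_H$ has degree $m=rk-2|a|$; it is constant or irreducible over $\CC$ if $g\ge2$, and its roots are real and simple if $g=1$;
\item[\rm(E4)] if $k\ge2$, then $\chi_{\wh H}$ also has degree $m$.
\end{itemize}
Then:
\begin{itemize}
\item[\rm(i)] Each $\cB_{a,c}$ is a nonempty open subset of $\pol(r)$.
\item[\rm(ii)] $\cB_{a',c'}\cap\overline{\cB_{a,c}}=\emptyset$ whenever $(a',c')\ne(a,c)$.
\item[\rm(iii)] $\displaystyle\pol(r)=\bigcup_{a\ \mathrm{essential}}\ \bigcup_{c=0}^{r-2d}\overline{\cB_{a,c}}$.
\end{itemize}
\end{theorem}

By Theorem~\ref{factor}, $\cB_{a,c}\subseteq\cZ_a$. We first express (E1)--(E4) in terms of the factors.

\begin{lemma}\label{member}
Let $A\in\bA_a$ and $M\in\bM_a$. Then $H=A^*MA$ belongs to $\cB_{a,c}$ if and only if
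\begin{itemize}
\item[\rm(A)] $\rank\wh A(\omega)=r$, $\chi_A=1$, $\chi_{\wh A}=1$ if $k\ge2$, and $A$ has null indices $\cE(a)$; and
\item[\rm(M)] $\wh M(\omega)$ has signature $(d+c,r-d-c,0)$, and $\det M(\xi)$ has the properties in {\rm(E3)}.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\wh H(\omega)=\wh A(\omega)^*\wh M(\omega)\wh A(\omega)$, condition (E2) is equivalent to the conditions on $\wh A(\omega)$ and $\wh M(\omega)$. Assume that they hold. Then $\det M(\xi)$ and $\det\wh M(\xi)$ have degree $m$. By the Binet--Cauchy formula, the matrix of $r\times r$ minors of $H(\xi)$ is
\begin{equation}\label{compound}
\det M(\xi)\;p_A^*\,p_A\neq0 .
\end{equation}
So $H$ has rank $r$, $N(H)=N(A)$, and $H$ and $A$ have the same null vectors. Moreover, $\chi_H=\det M(\xi)\,\chi_A^*\chi_A$, and the same identity holds with hats. So the conditions on the degrees in (E3) and (E4) mean that $\chi_A=1$ and $\chi_{\wh A}=1$, respectively. If $\chi_A=1$, the row indices of $H$ are $a$, by Lemma~\ref{forney}.
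\end{proof}

The main step is to show that a polynomial in $\cB_{a,c}$ cannot be approached from another list.

\begin{proposition}\label{separate}
Let $H\in\cB_{a,c}$ and let $b$ be admissible. If $H\in\overline{\cZ_b}$, or if $g\ge2$ and $H\in\overline{\cZ_b^\CC}$, then $b=a$.
\end{proposition}

\begin{proof}
Write $H=A^*MA$ as in Lemma~\ref{member}. Let $H_t=\wt A_t^*M_tA_t\in\cZ_b^\CC$ converge to $H$, with $\wt A_t=A_t$ if $g=1$.

Let us first prove that $|b|=|a|$. The matrix of $r\times r$ minors of $H_t(\xi)$ is $\det M_t(\xi)\,p_{\wt A_t}^*p_{A_t}$, and it converges to \eqref{compound}. Lemma~\ref{limit}, with $\beta=|b|$ and $\gamma=rk-2|b|$, gives
\[
\det M(\xi)=\delta\wt f^*f,\qquad\deg f=\deg\wt f=|b|-|a| .
\]
If $g\ge2$, the left-hand side is constant or irreducible, so $|b|=|a|$. If $g=1$, then $\wt f=f$, and a root of $f$ would give a non-real or a multiple root of $\det M$. So again $|b|=|a|$. This settles the case $k=1$, where a list is determined by its sum.

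Now let $k\ge2$. It remains to prove that $b_l\ge a_l$ for all $l$. For large $t$, the matrix $\wh H_t(\omega)$ has rank $r$. Hence so does $\wh A_t(\omega)$, and the rows of $\wh A_t$ are left independent. Let $W_{t,j}$ be the part of degree $j$ of the graded module that they generate. Then
\[
\dim W_{t,j}=g\dim W_{t,j-1}+\#\{l:b_l=j\},
\]
and the rows of $\wh H_t$ lie in $W_{t,k}$. Since Grassmannians are compact, we may assume that $W_{t,j}\to W_j$ for $0\le j\le k$. The rows of $\wh H$ lie in $W_k$, and
\[
x_1W_{j-1}+\dots+x_gW_{j-1}\subseteq W_j .
\]
This sum is direct, because its summands begin with different letters. So its codimension in $W_j$ is $\#\{l:b_l=j\}$. Choose a basis of a complement for each $j$. These bases form the $r$ rows of a matrix $C$, with degrees $b$, such that $\wh H=BC$ for some matrix $B$ over $R$.

Since $\wh H$ has rank $r$, the rows of $C$, of $\wh H$, and of $\wh A$ have the same $\UU$-span. Since $\chi_{\wh A}=1$, Lemma~\ref{forney} shows that the rows of $\wh A$ are a reduced basis of $N(\wh A)$. Therefore $C=T\wh A$, with $\rank T=r$ and $\deg T_{lj}\le b_l-a_j$. If $b_l<a_l$ for some $l$, then $T$ has an $l\times(r+1-l)$ zero block, which is a contradiction.
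\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The bundles are pairwise disjoint by (E1) and (E2), so (ii) follows from (i).

Let us prove (i). Lemma~\ref{genA} provides a matrix $A$ satisfying (A). If $g\ge2$, Lemma~\ref{genM} provides a matrix $M$ satisfying (M). If $g=k=1$, take the constant matrix in the proof of Lemma~\ref{genM}(a), and multiply its central diagonal entries by $x_1-1,\dots,x_1-m$. So $\cB_{a,c}\ne\emptyset$.

To prove that $\cB_{a,c}$ is open, let $H_t\in\pol(r)$ converge to $H=A^*MA\in\cB_{a,c}$. It suffices to find a subsequence in $\cB_{a,c}$. By Propositions~\ref{absorb}(b) and \ref{separate}, we have $H_t=A_t^*M_tA_t\in\cZ_a$ for large $t$. The matrices $\wh H_t(\omega)$ have rank at most $r$ and converge to $\wh H(\omega)$, so they eventually have the signature in (E2).

Apply Lemma~\ref{limit} with $\beta=|a|$. Along a subsequence and up to scaling, $p_{A_t}$ converges to $p_A$, and the real polynomials $\det M_t(\xi)$ converge to $\det M(\xi)$. By (O), the conditions on $\chi_{A_t}$, $\chi_{\wh A_t}$, and $\det M_t(\xi)$ in Lemma~\ref{member} eventually hold. For $g=1$ we use here that simple real roots remain real and simple under small real perturbations.

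Finally, for each fixed $j$ and large $t$,
\[
\kappa_j(A_t)\le\kappa_j(H_t)\le\kappa_j(H)=\kappa_j(A).
\]
If $e>0$, then \eqref{kappa} and (N) show that $A_t$ has null indices $\cE(a)$. If $e\le0$, take $j=nk(k+1)$ and use Lemma~\ref{bases}(d). So the subsequence eventually lies in $\cB_{a,c}$.

Now let us prove (iii). The set $\pol(r)$ is closed. By Proposition~\ref{absorb}(b), it suffices to see that the right-hand side of (iii) contains $\cZ_a$ for each essential $a$. The pairs $(A,M)$ given by Lemmas~\ref{genA} and \ref{genM}(b) are dense in $\bA_a\times\bM_a$. If $g\ge2$, each of them gives an element of some $\cB_{a,c}$, and we are done. If $g=k=1$, this is still true when all the roots of $\det M$ are real. Otherwise, $A^*MA\in\cZ_b$ with $|b|=|a|+1$, by Proposition~\ref{absorb}(c). Every admissible list is essential when $k=1$, so we conclude by descending induction on $|a|$.
\end{proof}

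\begin{remark}[Pencils in one variable]\label{dictionary}
Let $g=k=1$. Then $a$ consists of $r-d$ zeros and $d$ ones, with $0\le d\le r/2$. We have $D=d$ and $e=n-r$, so \eqref{division} is the Euclidean division of $d$ by $n-r$. In the Hermitian Kronecker canonical form \cite[Th.~2.1]{DDD}, condition (E1) fixes the singular blocks. They contribute $(d,d,n-r)$ to the leading signature and leave a regular part of size $r-2d$. By (E3) and (E2), this part has simple real eigenvalues, exactly $c$ of them with positive sign. Thus $\cB_{a,c}$ is the bundle $\cB^H(\mathcal K_{c,d})$ of \cite{DDD}, and claims (ii) and (iii) are those of \cite[Th.~5.1]{DDD}.
\end{remark}

\begin{corollary}\label{count}
The number of bundles in Theorem~\ref{main} is $\nu(r,k)=\sum_{a\ \mathrm{essential}}(r-2d+1)$. It does not depend on $n$ or $g$, and it satisfies
\[
\nu(r,1)=\Bigl(\Bigl\lfloor\frac r2\Bigr\rfloor+1\Bigr)\Bigl\lfloor\frac{r+3}2\Bigr\rfloor,\qquad
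\nu(r,2)=\binom{r+3}3,\qquad
\binom{r+\lfloor k/2\rfloor}r\le\frac{\nu(r,k)}{r+1}\le\binom{r+k}r .
\]
\end{corollary}

\begin{proof}
For $k=1$ there is one list for each $d\le r/2$. For $k=2$, a list with $d$ twos is admissible if and only if it has at least $d$ zeros. It can have a break only at $i=d$, so it is essential. There are $r-2d+1$ such lists, and $\sum_d(r-2d+1)^2=\binom{r+3}3$. For any $k$, every list with $2a_r\le k$ is essential and has $d=0$, while every admissible list has $a_r\le k$.
\end{proof}

We turn to the Zariski topology of the real vector space $\pol$. Let $\cV_a$ be the Zariski closure of $\cZ_a$. Part (ii) of the next theorem extends to all ranks the statement of Waterhouse for $r=n-1$ \cite[Th.~4]{Wate}.

\begin{theorem}[Irreducible components]\label{components}
Let $1\le r\le n-1$.
\begin{itemize}
\item[\rm(i)] If $g\ge2$, the sets $\cV_a$ with $a$ essential are distinct, and they are the irreducible components of $\pol(r)$.
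\item[\rm(ii)] If $g=k=1$, then $\pol(r)$ is irreducible.
\end{itemize}
\end{theorem}

\begin{proof}
Each $\cV_a$ is irreducible, because $\cZ_a$ is a polynomial image of a vector space. Their union is $\pol(r)$, by Proposition~\ref{absorb}(b).

Let $g\ge2$. The set $\cZ_b^\CC$ is the image of a complex polynomial map, so its Euclidean closure is an algebraic set. Hence $\cV_b\subseteq\overline{\cZ_b^\CC}$. By Proposition~\ref{separate}, $\cV_b$ does not meet the nonempty subset $\cB_{a,0}$ of $\cV_a$ when $b\ne a$. This proves (i).

Let $g=k=1$ and $m\ge2$. The matrices $M\in\bM_a$ for which $\det M$ has degree $m$ and a non-real root form an open set. It is nonempty, since the central block may be $\left[\begin{smallmatrix}0&x_1+\rm i\\x_1-\rm i&0\end{smallmatrix}\right]\oplus x_1I_{m-2}$. So it is Zariski dense, and Proposition~\ref{absorb}(c) gives $\cV_a\subseteq\cV_b$ with $|b|=|a|+1$. Thus the sets $\cV_a$ form a chain, and (ii) follows.
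\end{proof}

Condition (E3) involves only scalar values of the variables. We now show that it also controls their matrix values. For irreducible noncommutative polynomials in general, the determinant is known to be irreducible for all sufficiently large sizes \cite{HKV}. Here every size works.

\begin{proposition}\label{levels}
Let $g\ge2$, let $H=A^*MA\in\cB_{a,c}$, and let $X$ be a tuple of $q\times q$ matrices of indeterminates. The greatest common divisor of the $rq\times rq$ minors of $H(X)$ is $\det M(X)$. It is irreducible if $m>0$, and constant if $m=0$.
\end{proposition}

\begin{proof}
Say that a polynomial $\phi(X)$ has \emph{order} $j$ if $\phi(X_1+\lambda I,X_2,\dots,X_g)$ has degree $j$ in $\lambda$, with a nonzero constant leading coefficient. Every divisor of such a polynomial has an order, and order $0$ means that the polynomial is constant. The order is preserved by restriction to diagonal tuples, which are given by $q$ points $\xi^{(1)},\dots,\xi^{(q)}$.

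Since $\wh M(\omega)$ is invertible, $\det M(X)$ has order $mq$. Let $m>0$, and let $\phi$ be an irreducible factor. The connected group $GL_q(\CC)$, acting by simultaneous similarity, fixes $\det M(X)$, so it fixes $\phi$ up to scalars. The restriction of $\phi$ to diagonal tuples is then a nonconstant divisor of $\prod_i\det M(\xi^{(i)})$ that is symmetric up to scalars. By (E3), it is the whole product. So $\phi$ has order $mq$, and $\det M(X)$ is irreducible.

Since $\rank\wh A(\omega)=r$, some maximal minor of $A(X)$ has an order. Hence so does the greatest common divisor $\psi$ of these minors. Its restriction to diagonal tuples divides all the entries of $p_A(\xi^{(1)})\otimes\dots\otimes p_A(\xi^{(q)})$, which are coprime. So $\psi$ is constant. The same argument applies to $A^*(X)$, and the Binet--Cauchy formula finishes the proof.
\end{proof}

\section{Codimension computations}\label{sec:codim}

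Dimensions in this section are those of real semialgebraic sets. As in \cite{DDD}, they do not depend on $c$.

\begin{theorem}\label{codim}
The bundles in Theorem~\ref{main} are semialgebraic, and their codimension in $\pol$ is
\[
\codim_\RR\cB_{a,c}=n^2[k+1]-2n\sum_l[a_l+1]-\sum_{l,j}[k+1-a_l-a_j]+2\sum_{l,j}[a_l-a_j+1].
\]
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of pairs in $\bA_a\times\bM_a$ that satisfy (A) and (M). It is semialgebraic, by (O), (N), and Lemma~\ref{bases}(d). It is nonempty and open, by Theorem~\ref{main}(i). So
\[
\dim_\RR\Omega=2n\sum_l[a_l+1]+\sum_{l,j}[k+1-a_l-a_j].
\]
The map $(A,M)\mapsto A^*MA$ sends $\Omega$ onto $\cB_{a,c}$. By Lemma~\ref{forney} and Theorem~\ref{factor}, its fiber over $H$ is parametrized by the reduced bases of $N(H)$ in $\bA_a$. If $A$ is one of them, then \eqref{pdp} shows that every other one is $TA$, for a unique $T$ with $\deg T_{lj}\le a_l-a_j$. Such a matrix $T$ is block triangular with constant diagonal blocks, and $TA$ is a reduced basis exactly when these blocks are invertible. So all the fibers have real dimension $2\sum_{l,j}[a_l-a_j+1]$, and the formula follows.
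\end{proof}

For pencils, Theorem~\ref{codim} gives
\[
\dim_\RR\cB_{a,c}=2nr+2gnd+(g-1)(r-d)^2-2gd(r-d)-2d^2 .
\]
If $g=1$, the codimension is $2(n-d)(n-r)$, in agreement with \cite[\S6]{DDD}, and the largest $d$ gives the largest bundles. If $g\ge2$, the dimension is strictly convex in $d$. For even $r$, the largest bundles are then those with $d=0$ if $(5g-1)r>4gn$, and the one with $d=r/2$ if $(5g-1)r<4gn$.

\begin{example}
Let $g=2$, $k=3$, $r=2$, and $n=7$. The only admissible list that is not essential is $(0,2)$. There are five irreducible components and eleven generic bundles:
\begin{center}
\begin{tabular}{c|c|c|c|c}
row indices&null indices&$\deg\chi_H$&values of $c$&dimension\\\hline
$(0,0)$&$0,0,0,0,0$&$6$&$0,1,2$&$80$\\
$(0,1)$&$0,0,0,1,1$&$4$&$0,1,2$&$78$\\
$(1,1)$&$0,1,1,1,1$&$2$&$0,1,2$&$88$\\
$(1,2)$&$2,2,2,3,3$&$0$&$0$&$135$\\
$(0,3)$&none&$0$&$0$&$207$
\end{tabular}
\end{center}
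The largest bundle has the least balanced row indices, and its elements have no nonzero polynomial null vectors.
\end{example}

\section{The case of pencils in commuting variables}\label{sec:comm}

When $k=1$, the elements of $\pol$ are ordinary multiparameter Hermitian pencils. So it also makes sense to consider the set
\[
\mathcal C(r)=\{H\in\pol:\ \rank H(\xi)\le r\ \text{for all }\xi\in\CC^g\}\supseteq\pol(r).
\]
The eigenstructures in Theorem~\ref{main} remain generic in this larger set, at least when $r\le n-2$. The proof borrows the classical argument with families of lines from the theory of uniform vector bundles \cite[Ch.~I, \S3]{OSS}.

\begin{theorem}[Genericity for the ordinary rank]\label{commuting}
Let $k=1$, $g\ge2$, and $1\le r\le n-2$. Then the interior of $\cB_{a,c}$ relative to $\mathcal C(r)$ is dense in $\cB_{a,c}$.
\end{theorem}

\begin{proof}
Here $|a|=d$. We homogenize with a variable $\xi_0$, and regard $p_A$ as a form of degree $d$ on $\PP^g$ with values in $\bigwedge^r\CC^{1\times n}$. Let $\Pi$ be the plane $\xi_3=\dots=\xi_g=0$. The condition that $p_A$ has no zero on $\Pi$ is Zariski open. It holds for the matrix with rows $\varepsilon_l$, for $l\le r-d$, and $\varepsilon_l+x_1\varepsilon_{l+1}+x_2\varepsilon_{l+2}$, for $l>r-d$. Since the set $\Omega$ in the proof of Theorem~\ref{codim} is open, the pencils $H=A^*MA\in\cB_{a,c}$ satisfying this condition are dense in $\cB_{a,c}$. Fix one of them, and let $H_t\in\mathcal C(r)$ converge to $H$. By Theorem~\ref{main}(i), it suffices to find a subsequence in $\pol(r)$.

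For large $t$, the matrix of $r\times r$ minors of $H_t(\xi)$ is Hermitian of rank one. So it equals $\delta_tp_t^*p_t$, where $p_t$ has coprime entries and is the Pl\"ucker vector of the row space of $H_t(\xi)$. We may assume that $\beta=\deg p_t$ is constant, and then $\deg\delta_t\le r-2\beta$. By Lemma~\ref{limit} and (E3), we have $\beta=d$, and we may assume that $p_t\to p_A$.

Let $\ell$ be a projective line on which $p_t$ has no zero, and set
\[
V_t(\ell)=\{v\in\CC^{1\times n}:\ v\wedge p_t=0\ \text{on }\ell\}.
\]
The restriction of $p_t$ to $\ell$ is the Pl\"ucker vector of a minimal basis in one variable, whose $r$ degrees add up to $d$ \cite{Forn}. So $\dim V_t(\ell)\ge r-d$. If $p_A$ has no zero on $\ell$, then the restriction of $A$ is itself a minimal basis. So the corresponding space for $p_A$ is the span $V$ of the $r-d$ constant rows of $A$.

Fix a point $o\in\Pi$. The lines through $o$ form a space $\PP^{g-1}$, and those contained in $\Pi$ form a projective line $\Lambda$ in it. Choose a compact neighborhood $K$ of $\Lambda$ that consists of lines on which $p_A$ has no zero. For large $t$, semicontinuity gives $\dim V_t(\ell)=r-d$ for all $\ell\in K$. So $V_t(\ell)$ is the kernel of a matrix of constant rank. It depends holomorphically on $\ell$ and converges to $V$ uniformly on $K$. For large $t$, this map takes values in an affine chart of the Grassmannian, and so it is constant on every projective line in the interior of $K$.

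The projective lines that are close to $\Lambda$ and pass through a fixed point of $\Lambda$ cover a nonempty open subset $K'$ of $K$. Thus $V_t(\ell)$ equals a fixed space $V_t$ for all $\ell\in K'$. The lines $\ell\in K'$ cover an open subset of $\PP^g$, so $v\wedge p_t=0$ identically for $v\in V_t$.

Let $E_t$ be the space of rows $u$ of linear forms with $u\wedge p_t=0$. It contains the rows of $H_t$. We claim that if $u\in E_t$ and $u(o)\in V_t$, then all the values of $u$ lie in $V_t$. After subtracting a linear form times $u(o)$, we may assume that $u(o)=0$. On each $\ell\in K'$, the row $u$ is then a linear form times a constant row, which must lie in $V_t(\ell)=V_t$. These lines cover an open set, and the claim follows.

For every $u\in E_t$, the value $u(o)$ lies in the $r$-dimensional space with Pl\"ucker vector $p_t(o)$, which contains $V_t$. So $E_t$ is spanned by the rows with values in $V_t$ and at most $d$ further rows. Therefore the rows of $H_t$ are left combinations over $R$ of at most $(r-d)+d$ rows, and $H_t\in\pol(r)$.
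\end{proof}

Theorem~\ref{commuting} does not give all the generic eigenstructures in $\mathcal C(r)$. For instance, for $g=2$ the Hermitian pencil
\[
{\rm i}\begin{bmatrix}0&1&x_1\\-1&0&x_2\\-x_1&-x_2&0\end{bmatrix}\oplus0
\]
has ordinary rank $2$ and noncommutative rank $3$ \cite{FoRe}. So it belongs to $\mathcal C(2)$ but not to the closed set $\pol(2)$.

\section{Conclusions}\label{sec:conc}

We have extended the description of generic Hermitian pencils with bounded rank in \cite{DDD} to Hermitian matrix polynomials of any degree in $g\ge2$ noncommuting variables. For $1\le r<n$, the generic bundles are labelled by an essential list of row indices and a leading signature. We have obtained their null indices, the degree and irreducibility of their eigenvalue hypersurface, their number, and their codimension. For $g\ge2$ the essential lists also label the irreducible components, whereas pencils in one variable form a single component. For the ordinary rank in commuting variables, we have shown that the eigenstructures found for pencils are generic when $r\le n-2$, and we have not determined the remaining ones.

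\end{document}
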